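# Minimising the Posterior Covariance Information Criterion Can Select the Worst Weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** covariate shift; quasi-Bayesian prediction; singular statistical models

## Abstract

The posterior covariance information criterion (PCIC) of Iba and Yano is asymptotically unbiased, and it is minimised to choose the exponent of importance weights. We show that this choice admits no oracle inequality that is uniform over singular models. We work with correctly specified Gaussian regression with known variance and with weights bounded away from zero and infinity. The sample size $n$ tends to infinity first.

For every such covariate shift with chi-squared divergence $\chi^2>0$, we append $N$ noise covariates and consider a model with real log canonical threshold $1/2$. As $N\to\infty$, the excess generalisation error multiplied by $n$ has mean $1/2$ without weights, and mean at most $(\chi^2+o(1))\log N$ at any fixed exponent in $[0,1]$. At the exponent minimising PCIC it equals $(1+\chi^2+o_P(1))\log N$. To first order, this is the largest error that any exponent in $[0,1]$ produces on the observed data.

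Behind the example is a sharp threshold. The mean error is bounded by a model-free multiple of the real log canonical threshold if and only if the training weights are at most one. Rescaling the weights strictly below one yields a bound for every rule that selects the exponent.

## 1 Introduction

Information criteria are usually justified by their expectations and then used through their minimisers. Weighted inference is a case in point. Under covariate shift, Shimodaira [1] weighted the log likelihood by $r^\lambda$, where $r$ is the ratio of the test and training densities, and chose $\lambda$ by an information criterion. Sugiyama et al. [2] used importance-weighted cross validation instead. Iba and Yano [3] extended the widely applicable information criterion (WAIC; [4, 5]) to weighted quasi-posterior distributions. They showed that the resulting criterion, PCIC, has bias $o(n^{-1})$ even in singular models, and they proposed minimising it over $\lambda$.

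Later work has treated general loss functions [6], higher-order bias in singular examples [7], and posterior covariances with shifted data [8]. For the error itself, Yamazaki et al. [9] gave an upper bound for unweighted Bayesian prediction under covariate shift. Wang and Yang [10] bounded the risk of Gibbs posteriors with a small learning rate in terms of the real log canonical threshold. Averaging over exponents has been studied for least squares [11], and unbiased risk estimates are known to become optimistic after tuning [12]. To our knowledge, however, no guarantee or lower bound is available for the exponent selected by PCIC in a singular model.

This paper determines how badly that selection can go in one family of models. We consider correctly specified Gaussian regression with bounded weights, in the large-sample limit. Our example satisfies the conditions of [3] at every exponent. Yet, as the model grows, the minimiser of PCIC gives the worst available prediction to first order, with probability tending to one (Theorem 3.1). Its mean error exceeds that of the *worst* fixed exponent by the factor $1+1/\chi^2$, which diverges as the shift becomes small. Importance-weighted leave-one-out cross validation behaves in the same way. On a finite grid of exponents a failure of the same order persists, and a locally unbiased criterion can avoid it only by having a larger variance than PCIC (Proposition 3.2).

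We also identify the cause. Bayesian prediction has an error governed by the real log canonical threshold, however large the model is [4]. Weighted prediction keeps this property exactly when the training weights are at most one (Theorem 2.1), and non-trivial importance weights never are. When the weights exceed one on average in every direction of the model, we prove a lower bound with the optimal constant (Theorem 2.2). The threshold suggests a rescaling under which all exponents are controlled simultaneously (Theorem 3.3).

Several ingredients are borrowed. We combine Watanabe's partial integration [4] with the correlated Stein identity used in [3]. At a fixed exponent, our example reduces to a random energy model [13], whose frozen phase has a Poisson description [14]. The decoupling of different exponents comes from the asymptotic independence of Gaussian extremes [15] and is a form of disorder chaos [16]. The proof of Theorem 3.3 adapts localised PAC-Bayesian arguments [17, 18]. Conditions are collected in Appendix A, and proofs in Appendices B–D.

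## 2 A Threshold for Training Weights

This section treats a fixed weight. Selection of weights is the subject of §3.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent, with $X_i\sim P$ and $Y_i=f_0(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,1)$ is independent of $X_i$. Write $P[q]=\int q\,dP$. The test covariate has a known density $r$ with respect to $P$, where $0<r_-\le r\le r_+<\infty$. Put $\chi^2=P[r^2]-1$. A *training weight* is a function $v$ with $0<v_-\le v\le v_+<\infty$.

To leave room for examples, we take $X=(X^0,Z_1,Z_2,\dots)$. The functions $r$ and $v$ depend only on $X^0$, whose law is arbitrary. The $Z_j$ are independent symmetric signs, independent of $X^0$.

The model $h(\cdot\mid x,\theta)$ is the density of $N(f_\theta(x),1)$, and the quasi-posterior distribution is proportional to
$$\exp\Big\{\sum_{i=1}^n v(X_i)\log h(Y_i\mid X_i,\theta)\Big\}\pi(d\theta).$$
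The generalisation error and the criterion of [3] are
$$G_n(v)=-\frac1n\sum_{i}r(X_i)\,\mathbb E_{\tilde Y_i}\log \mathbb E_{\rm pos}[h(\tilde Y_i\mid X_i,\theta)],$$
$$\mathrm{PCIC}(v)=\frac1n\sum_{i}r(X_i)\Big\{-\log \mathbb E_{\rm pos}[h(Y_i\mid X_i,\theta)]+v(X_i)\,\mathbb V_{\rm pos}[\log h(Y_i\mid X_i,\theta)]\Big\},$$
where $\tilde Y_i$ is a new response at $X_i$. Let $G_n^0$ be the generalisation error of the true density, and define
$$\mathcal E_n(v)=n\{G_n(v)-G_n^0\},\qquad R(v)=\lim_{n\to\infty}\mathbb E[\mathcal E_n(v)].$$

Throughout, a *model* is a triple $(f_0,\{f_\theta\},\pi)$ satisfying Conditions (A1) and (A2) in Appendix A. The limit $R(v)$ then exists. These conditions attach three objects to the model:

- a set $U$ containing the normalised directions of $f_\theta-f_0$;
- the limiting prior distribution $\mu$ of the direction near the truth;
- the real log canonical threshold $\Lambda$.

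**Example.** The *single effect model* [19] has
$$f_0=0,\qquad f_{(j,b)}(X)=bZ_j,$$
with the uniform prior on $(j,b)\in\{1,\dots,N\}\times[-1,1]$. Here $\mu$ is uniform on $U=\{\pm Z_1,\dots,\pm Z_N\}$, and $\Lambda=1/2$ for every $N$.

Without shift or weights, $R=\Lambda$ [4]. The first theorem shows how much of this survives.

**Theorem 2.1.** *For every training weight $v$,*
$$\sup_{\rm models}\frac{R(v)}{\Lambda}=\begin{cases}\operatorname{ess\,sup}(r/v)&\text{if }v\le1\ \text{almost surely},\\ \infty&\text{otherwise}.\end{cases}$$
*In the second case, the supremum is already infinite over models with $\Lambda=1/2$.*

To quantify the second case, define the effective number of directions $D$ and a constant $c_*$ by
$$\frac1D=\iint\frac{|P[v^2uu']|}{\sqrt{P[v^2u^2]P[v^2u'^2]}}\,\mu(du)\mu(du'),\qquad c_*=\inf_{0\ne g\in\operatorname{span}U}\frac{P[rg^2]}{P[v^2g^2]}.$$
Note that $c_*\ge\inf(r/v^2)>0$.

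**Theorem 2.2.** *Let $\beta>1$, and suppose that $P[v^2u^2]\ge\beta P[vu^2]$ for $\mu$-almost every $u$. Then*
$$R(v)\ge c_*\{\beta(\beta-1)-o(1)\}\log D,$$
*where $o(1)\to0$ as $D\to\infty$, at a rate depending only on $\beta,\Lambda,v_-,v_+$.*

*Remark.* The single effect model attains this bound, including its constant; see Theorem 3.1(b). For $v\equiv1$, the upper bound in Theorem 2.1 is essentially that of [9].

*Remark.* Theorem 2.2 does not need the appended signs. Let $X^0$ have a bounded density on $[0,1]$, and let $\chi^2>0$ and $v=r$. Take $f_0=0$ and $f_{(a,b)}=a\sin(bX^0)$, with the uniform prior on $[-1,1]\times[B,2B]$. Then $\Lambda=1/2$.

By the Riemann–Lebesgue lemma, $P[r^2u^2]/P[ru^2]\to1+\chi^2$ uniformly on $U$ as $B\to\infty$. Plancherel's theorem and the Cauchy–Schwarz inequality give $D\ge c\sqrt B$. Hence $R(r)\ge c'\log B$ for large $B$, whereas the unweighted value is at most $r_+/2$.

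## 3 Applications

We apply these results to the two settings considered in [3].

### 3.1 Covariate shift adaptation

Assume $\chi^2>0$. For $\lambda\in[0,1]$, write $\mathcal E_{n,\lambda}=\mathcal E_n(r^\lambda)$ and $R_\lambda=R(r^\lambda)$. Put $M(t)=P[r^t]$. There is a unique $\lambda_c\in(0,1/2)$ such that $M(2\lambda)>M(\lambda)$ exactly when $\lambda>\lambda_c$; see Appendix C.

We say that $\hat\lambda_n$ is *selected by PCIC* from a set if it lies in that set and minimises $\mathrm{PCIC}(r^\lambda)$ there up to $o_P(n^{-1})$.

**Theorem 3.1.** *Consider the single effect model.*

*(a) For every $N$, we have $R_0=1/2$, and $R_\lambda\le 1/\{2M(\lambda)\}$ for $\lambda\le\lambda_c$.*

*(b) As $N\to\infty$,*
$$\frac{R_\lambda}{\log N}\to\frac{M(2\lambda)-M(\lambda)}{M(\lambda)^2}\quad(\lambda>\lambda_c),\qquad\quad \frac{\sup_{\lambda\in[0,1]}R_\lambda}{\log N}\to\chi^2.$$

*(c) Let $\hat\lambda_n$ be selected by PCIC from $[0,1]$. For every $\delta>0$,*
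$$\lim_{N\to\infty}\liminf_{n\to\infty}\mathbb P\Big(\hat\lambda_n>1-\delta,\ \ 1+\chi^2-\delta<\frac{\mathcal E_{n,\hat\lambda_n}}{\log N}\le\frac{\max_\lambda\mathcal E_{n,\lambda}}{\log N}<1+\chi^2+\delta\Big)=1.$$
*The lower and upper limits in $n$ of $\mathbb E[\mathcal E_{n,\hat\lambda_n}]$ both equal $(1+\chi^2+o(1))\log N$.*

*(d) Let $\hat\lambda_n$ be selected by PCIC from a finite subset of $[0,1]$ containing $1$. For large $N$,*
$$\liminf_{n\to\infty}\mathbb E[\mathcal E_{n,\hat\lambda_n}]\ge c\log N,$$
*where $c>0$ depends only on $\chi^2$.*

Thus no inequality of the form
$$\limsup_n\mathbb E[\mathcal E_{n,\hat\lambda_n}]\le C\big(\inf_\lambda R_\lambda+\Lambda\big)$$
holds with $C$ independent of the model. Part (d) includes the grid $\{0,0.5,1\}$ used for the singular model in [3].

The mechanism is as follows. Above $\lambda_c$, the quasi-posterior distribution concentrates on a few noise covariates with random masses. The penalty of PCIC is correct on average. It is small, however, when one covariate takes almost all the mass, and this is also when prediction is worst. Distinct exponents give asymptotically independent masses, so minimisation finds such a configuration.

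**Example.** Let $X^0$ be binary, with probabilities $(0.45,0.55)$ in training and $(0.55,0.45)$ in testing. Then $M(t)=M(1-t)$, so $\lambda_c=1/3$. In the limit of Theorem 3.1, the mean error after selection from $[0,1]$ is $1+1/\chi^2=25.75$ times that of the worst fixed exponent.

*Remark.* Importance-weighted leave-one-out cross validation differs from PCIC by $o_P(n^{-1})$ uniformly in $\lambda$ (Appendix B). Parts (c) and (d) therefore apply to it as well.

One might hope for a better unbiased criterion. The following asymptotic version of the Lehmann–Scheffé argument limits that hope.

**Proposition 3.2.** *Fix a model and $\lambda\in[0,1]$, and put $T_n^*=n\{\mathrm{PCIC}(r^\lambda)-\mathrm{PCIC}(r^0)\}$. Let $T_n$ be statistics with $\sup_n\mathbb E[T_n^2]<\infty$. Suppose that, for every bounded function $q$, the mean of*
$$T_n-n\{G_n(r^\lambda)-G_n(r^0)\}$$
*tends to zero when the true regression function is $f_0+q/\sqrt n$. Then, under $f_0$,*
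$$\operatorname{Var}T_n=\operatorname{Var}T_n^*+\mathbb E[(T_n-T_n^*)^2]+o(1).$$

Consider a finite grid containing $0$ and $1$, and a criterion whose differences are unbiased in this sense. If their asymptotic variances do not exceed those of PCIC, they agree with the differences of PCIC up to $o_P(n^{-1})$. Theorem 3.1(d) then applies to that criterion.

A remedy is to change the scale of the training weights. This leaves the maximisers of each weighted likelihood unchanged.

**Theorem 3.3.** *Let $v_\lambda=c\,(r/r_+)^\lambda$ with $0<c<1$. For every model,*
$$\lim_{n\to\infty}\mathbb E\Big[\max_{\lambda\in[0,1]}\mathcal E_n(v_\lambda)\Big]\le C(1+\Lambda),$$
*where $C$ depends only on $c,r_-,r_+$. No such bound holds for $c>1$. For $c=1$, the corresponding limit for a grid of $K$ exponents is at most $Kr_+\Lambda$.*

### 3.2 Causal inference

Suppose that there are $H\ge2$ treatments, and let $X^0$ contain the confounders and the treatment received. Let $e(X^0)$ be the known probability of that treatment, with $0<e_-\le e\le e_+<1$. Inverse probability weighting in [3] uses $v=1/e$. Its weighted loss is a multiple of $G_n$ with $r=1/(He)$.

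Since $v\ge1/e_+$, Theorem 2.2 applies with $\beta=1/e_+$ to every correctly specified Gaussian outcome model in our class:
$$R(1/e)\ge\frac{e_-}{H}\Big\{\frac{1-e_+}{e_+^2}-o(1)\Big\}\log D.$$
This holds even in a randomised trial with $e\equiv1/H$. In contrast, Theorem 2.1 gives $R(e_-/e)\le\Lambda/(He_-)$ for the rescaled weights.

## 4 Conclusion

The asymptotic unbiasedness of PCIC does not extend to a model-free guarantee for the weights it selects. In the single effect model, an arbitrarily small shift leads PCIC to the worst exponent, to first order. For correctly specified Gaussian regression, weight one is the exact boundary for control of the mean error by the real log canonical threshold.

Our limits take $n\to\infty$ before the model grows, and the effects are logarithmic in $N$. The results therefore do not contradict the favourable experiments with small misspecified models in [3]. We have not determined whether Theorem 3.3 holds on the whole interval $[0,1]$ when $c=1$.

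# Appendix

## A Conditions for the theorems

**Conditions.**

**(A1)** There is a set $U$ of bounded functions with $P[u^2]=1$ that is compact in the supremum norm and has polynomial covering numbers in that norm. Moreover, $f_\theta-f_0=\rho_\theta u_\theta$ for a measurable map $\theta\mapsto(\rho_\theta,u_\theta)\in[0,\infty)\times U$ with $\rho_\theta$ bounded.

**(A2)** The function $F(t)=\pi(\rho_\theta\le t)$ is positive for $t>0$. As $t\downarrow0$, the prior law of $(\rho_\theta/t,u_\theta)$ given $\rho_\theta\le t$ converges weakly to $2\Lambda a^{2\Lambda-1}da\otimes\mu$ on $[0,1]\times U$. Here $\Lambda>0$, and $\mu$ is a probability measure.

**Discussions on conditions.**

The conditions abstract the outcome of resolving the singularities of an analytic model [4, Chapters 4 and 6]. Condition (A1) corresponds to the standard form, and (A2) to the leading term of the state density. Our proofs use only (A1) and (A2), which can be read off directly in our examples.

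The single effect model satisfies Conditions (C1)–(C8) of [3], for each $\lambda$ and almost every covariate sequence. To see this, regard its parameter set as $N$ disjoint intervals. In the notation of [3],
$$S_i=r(X_i)^\lambda b^2/2,\qquad H_i=r(X_i)b^2/2,$$
and the log density ratio is $b(b/2-Z_{ij}\varepsilon_i)$. This gives (C1)–(C5) and (C8). Conditions (C6) and (C7) reduce to the law of large numbers and the central limit theorem for finitely many sums.

A disconnected parameter set is not essential. Take
$$f_0=0,\qquad f_\theta=\sum_{j=1}^N\frac{\sin^2(\pi\theta)}{\pi^2(\theta-j)}Z_j,$$
with $\theta$ uniform on $[1/2,N+1/2]$. This one-parameter analytic family vanishes only at $\theta=1,\dots,N$, and $f_\theta=(\theta-j)Z_j+O((\theta-j)^2)$. It therefore has the same $\Lambda$ and $\mu$ as the single effect model. The limit in Lemma B.1 depends on the model only through these, so Theorem 3.1 holds for it unchanged.

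## B Proofs of Theorems 2.1 and 2.2

We first pass to a Gaussian limit. We next derive two identities there, and then deduce the theorems.

**The first step: the Gaussian limit.** Let $W$ be the centred Gaussian process on $L^2(P)$ with $\mathbb E[W(q)W(q')]=P[qq']$. Let $\Pi=2\Lambda a^{2\Lambda-1}da\otimes\mu$ on $[0,\infty)\times U$, and write $g=au$. Define
$$H_v(g)=W(vg)-\tfrac12P[vg^2],\qquad \mathcal Z_v=\int e^{H_v}d\Pi,\qquad\langle\,\cdot\,\rangle=\frac1{\mathcal Z_v}\int(\cdot)\,e^{H_v}d\Pi.$$
With $m(x)=\langle g(x)\rangle$ and $\sigma^2(x)=\langle g(x)^2\rangle-m(x)^2$, put
$$\mathcal E(v)=\tfrac12P[rm^2],\qquad \mathcal C(v)=\mathcal E(v)-\langle W(rg)\rangle+P[rv\sigma^2].\tag{1}$$
Finally, let $\mathcal C_n(v)=n\,\mathrm{PCIC}(v)+\sum_ir(X_i)\log\phi(\varepsilon_i)$, where $\phi$ is the standard normal density. The added term does not depend on $v$.

**Lemma B.1.** *Let $(v_\lambda)_{\lambda\in[0,1]}$ be training weights with common bounds, Lipschitz in $\lambda$ for the supremum norm. Then*
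$$(\mathcal E_n(v_\lambda),\mathcal C_n(v_\lambda))_\lambda\Rightarrow(\mathcal E(v_\lambda),\mathcal C(v_\lambda))_\lambda\quad\text{in }C[0,1]^2.$$
*The supremum norms of both components have moments of every order bounded in $n$. In particular, $R(v)=\mathbb E[\mathcal E(v)]$.*

*Proof.* Let $P_n$ be the empirical measure, and put $W_n(q)=n^{-1/2}\sum_i\varepsilon_iq(X_i)$. Let $\Pi_n$ be the prior law of $(a,u)=(\sqrt n\rho_\theta,u_\theta)$, divided by $F(n^{-1/2})$. The quasi-posterior law of $(a,u)$ is proportional to
$$\exp\{aW_n(v_\lambda u)-\tfrac12a^2P_n[v_\lambda u^2]\}\,d\Pi_n.$$

By (A2), $F(At)/F(t)\to A^{2\Lambda}$ for each $A>0$, and $\Pi_n\to\Pi$ weakly on each $[0,A]\times U$. Since $F(2t)/F(t)$ is bounded, $\Pi_n(a\le A)\le CA^C$ for all $n$ and all $A\ge1$.

We use the following fact [20, Theorems 2.5.6, 2.14.2 and 2.14.5]. A class with polynomial $L^2$ bracketing numbers and an envelope with all moments is Donsker, and the supremum of its empirical process has bounded moments of every order. By (A1), this covers products of one or two elements of $U$ with factors $r$, $v_\lambda$, $\varepsilon$ or $\varepsilon^2$.

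Consequently, $S_n=\sup_{\lambda,u}|W_n(v_\lambda u)|$ has bounded moments. Also, the event $\inf_{\lambda,u}P_n[v_\lambda u^2]\ge v_-/2$ fails with probability $O(n^{-k})$ for every $k$.

The normalising integral is at least $e^{-S_n-C}$, because $\Pi_n(a\le1)=1$. On the event above, the exponent is at most $-v_-a^2/8$ for $a\ge8S_n/v_-$. Hence
$$\sup_\lambda\mathbb E_{\rm pos}[a^k;\,a>A]\le C_k\,e^{S_n-v_-A^2/16}\qquad(A\ge8S_n/v_-).\tag{2}$$
Taking $A=C(1+S_n)$ gives $\sup_\lambda\mathbb E_{\rm pos}[a^k]\le C_k(1+S_n)^k$. Off the event, we use $a\le C\sqrt n$. Thus $\sup_\lambda\mathbb E_{\rm pos}[a^k]$ is bounded in every $L^p$.

Now put $\zeta=f_\theta(x)-f_0(x)$ and $\ell=\varepsilon\zeta-\zeta^2/2$, so that $|\ell|\le C(1+|\varepsilon|)\rho_\theta$. For bounded $t$, Taylor's theorem gives
$$\log\mathbb E_{\rm pos}[e^{t\ell}]=t\,\mathbb E_{\rm pos}[\ell]+\tfrac12t^2\varepsilon^2\mathbb V_{\rm pos}[\zeta]+O\big(e^{C|\varepsilon|}\,\mathbb E_{\rm pos}[\rho_\theta^3]\big).\tag{3}$$
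Here we used $\mathbb V_{\rm pos}[\ell]=\varepsilon^2\mathbb V_{\rm pos}[\zeta]$ up to the same remainder.

Let $m_n$ and $\sigma_n^2$ be the quasi-posterior mean and variance of $au(x)$. Summing (3) yields
$$\mathcal E_n(v)=\tfrac12P_n[rm_n^2]+O(n^{-1/2}),$$
$$\mathcal C_n(v)=\tfrac12P_n[rm_n^2]-\mathbb E_{\rm pos}[aW_n(ru)]+P_n\big[r\{\tfrac12(1-\varepsilon^2)+v\varepsilon^2\}\sigma_n^2\big]+O(n^{-1/2}).$$
The remainders are uniform in $\lambda$ and are understood in every $L^p$. The moment bounds follow.

Each $P_n$-term is an average, over one or two quasi-posterior draws, of empirical means from the classes above. We may therefore replace $P_n$ by its expectation. By Skorokhod's representation, we may also assume that $W_n(v_\lambda u)$, $W_n(ru)$ and $P_n[v_\lambda u^2]$ converge uniformly. On $a\le A$, the limiting integrands are equicontinuous, so their integrals converge uniformly in $\lambda$. Inequality (2) removes the truncation. ∎

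The leave-one-out loss of an observation, relative to the true density, is
$$-\log\mathbb E_{\rm pos}[e^{(1-v)\ell}]+\log\mathbb E_{\rm pos}[e^{-v\ell}].$$
By (3), it has the same expansion as the corresponding term of PCIC. This proves the remark on cross validation in §3.1.

**The second step: two partial integrations.** Integrating $\partial_a(a^{2\Lambda}e^{H_v})$ over $(0,\infty)$ gives, for bounded $k=k(u)$,
$$\langle kP[vg^2]\rangle=2\Lambda\langle k\rangle+\langle kW(vg)\rangle.\tag{4}$$

The gradient of $e^{H_v(g)}/\mathcal Z_v$ with respect to $W$ is $v(g-m)e^{H_v(g)}/\mathcal Z_v$. Gaussian integration by parts therefore gives, for bounded $q$,
$$\mathbb E\langle W(qg)\rangle=\mathbb E\,P[qv\sigma^2].\tag{5}$$
All terms are integrable, since (2) also holds in the limit. Taking $q=r$ recovers the unbiasedness result of [3].

Taking $q=v$ and $k=1$ gives two equivalent identities:
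$$\mathbb E\,P[vm^2]+\mathbb E\,P[v(1-v)\sigma^2]=2\Lambda,\tag{6}$$
$$\mathbb E\,P[v^2m^2]=2\Lambda+\mathbb E\langle P[(v^2-v)g^2]\rangle.\tag{7}$$

**The third step: proof of Theorem 2.2.** Put
$$Q=P[v^2g^2],\qquad t=t(u)=\frac{P[vu^2]}{P[v^2u^2]}\le\frac1\beta,\qquad\Delta=\tfrac12\mathbb E\langle(1-t)Q\rangle.$$
Then $H_v=W(vg)-tQ/2$. Since $m$ lies in the closed span of $U$, identity (7) gives $R(v)\ge c_*\Delta$. We bound $\Delta$ by estimating $\mathbb E\log\mathcal Z_v$ from both sides.

Fix $\delta\in(0,1)$, and let $H'=tW(vg)-(t^2+\delta)Q/2$. Then
$$\mathbb E\int e^{H'}d\Pi=\int e^{-\delta Q/2}d\Pi\le\Gamma(\Lambda+1)\Big(\frac{2}{\delta v_-^2}\Big)^{\Lambda}=:e^{C_\delta}.$$
Jensen's inequality gives $\log\int e^{H'}d\Pi\ge\log\mathcal Z_v+\langle H'-H_v\rangle$, where
$$H_v-H'=(1-t)W(vg)-\tfrac12t(1-t)Q+\tfrac12\delta Q.$$
By (4) with $k=1-t\ge0$, we have $\langle(1-t)W(vg)\rangle\le\langle t(1-t)Q\rangle$. Therefore
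$$\mathbb E\log\mathcal Z_v\le C_\delta+\tfrac12\mathbb E\langle\{t(1-t)+\delta\}Q\rangle\le C_\delta+\Big(\frac1\beta+\frac{\delta\beta}{\beta-1}\Big)\Delta.\tag{8}$$

For the other direction, put $s(u)=P[v^2u^2]^{1/2}$ and $z(u)=W(vu)/s(u)$. Let $y=\{2(1-\delta)\log D\}^{1/2}$, and let
$$p=\mathbb P(z(u)>y)=D^{-(1-\delta)+o(1)}.$$
Gebelein's inequality [21] states that functions of two jointly Gaussian variables have correlation at most the absolute correlation of those variables. Thus $\mu\{z>y\}$ has mean $p$ and variance at most $p/D$. It is at least $p/2$ with probability at least $1-4/(pD)$, which tends to one.

If $z(u)>y$ and $x=as(u)\in[\beta y,\beta y+1]$, then
$$H_v\ge xy-\frac{x^2}{2\beta}\ge\frac{\beta y^2-1}{2}.$$
This range of $a$ has mass $D^{o(1)}$ under $2\Lambda a^{2\Lambda-1}da$, uniformly in $u$. Hence, with probability tending to one,
$$\log\mathcal Z_v\ge\{(\beta-1)(1-\delta)-o(1)\}\log D.$$

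We always have $\log\mathcal Z_v\ge\int_{a\le1}H_v\,d\Pi$, and the right side has mean absolute value at most $2v_+$. So the last display also holds in expectation. Combine it with (8), let $D\to\infty$, and then let $\delta\downarrow0$. ∎

**The fourth step: proof of Theorem 2.1.** If $v\le1$, identity (6) gives $\mathbb E\,P[vm^2]\le2\Lambda$. Hence $R(v)\le\Lambda\operatorname{ess\,sup}(r/v)$.

To show sharpness, take $0<s<\operatorname{ess\,sup}(r/v)$, and put $A=\{r/v>s\}$ and $u=1_A/\sqrt{P(A)}$. Let $f_0=0$ and $f_\theta=\theta u$, with prior density $2\Lambda\theta^{2\Lambda-1}$ on $[0,1]$ for a positive integer $\Lambda$.

The negative log density of $a$ under $\langle\cdot\rangle$ has second derivative at least $P[vu^2]$. By the Brascamp–Lieb variance inequality, its variance is at most $1/P[vu^2]$. Thus $P[v(1-v)\sigma^2]\le1$, and (6) gives $R(v)\ge s(\Lambda-1/2)$. Now let $\Lambda\to\infty$.

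If $P(v>1)>0$, choose $\beta>1$ such that $A=\{v\ge\beta\}$ has positive probability. Take $f_0=0$ and $f_{(j,b)}=bZ_j1_A$, with the prior of the single effect model. The hypothesis of Theorem 2.2 holds, with $\Lambda=1/2$ and $D=N$. Hence $R(v)\to\infty$ as $N\to\infty$. ∎

## C Proof of Theorem 3.1

We first compute the limit explicitly. We then show that a criterion value near its lower bound forces a large error, and that such a value is attained. Finally, we return to finite $n$. Constants $C$ depend only on the shift.

**The first step: fixed exponents.** Put
$$\beta_\lambda=\frac{M(2\lambda)}{M(\lambda)},\qquad\kappa_\lambda=\frac{M(2\lambda)}{M(\lambda)^2}.$$
The function $\log M$ is strictly convex and vanishes at $0$ and $1$. Hence $M(\lambda)\le1\le M(1+\lambda)$, and $\kappa_\lambda$ increases strictly to $\kappa_1=1+\chi^2$.

Let $t_*\in(0,1)$ minimise $M$. Then $\beta_\lambda<1$ on $(0,t_*/2]$ and $\beta_\lambda>1$ on $[t_*,1]$, while $\beta_\lambda$ increases strictly in between. Since $\beta_{1/2}>1$, this establishes the claim about $\lambda_c$.

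The processes $\xi_j(\lambda)=W(r^\lambda Z_j)$ are independent, with covariance function $M(\lambda+\lambda')$. Write
$$b_j=\frac{\xi_j(\lambda)}{M(\lambda)},\qquad z_j=\frac{\xi_j(\lambda)}{\sqrt{M(2\lambda)}},\qquad\eta_j=\xi_j(1).$$
Under $\langle\cdot\rangle$, the index $j$ has probability $p_j\propto\exp(\beta_\lambda z_j^2/2)$. Given $j$, the coefficient of $Z_j$ is $N(b_j,1/M(\lambda))$.

With $V=\sum_jp_j(1-p_j)b_j^2$, the quantities in (1) become
$$2\mathcal E_\lambda=\sum_jp_j^2b_j^2=\sum_jp_jb_j^2-V,\tag{9}$$
$$\mathcal C_\lambda=\mathcal E_\lambda-\sum_jp_jb_j\eta_j+M(1+\lambda)\Big\{V+\frac1{M(\lambda)}\Big\}.\tag{10}$$
Identity (7) reads
$$R_\lambda=\frac1{2M(\lambda)}+\frac12\Big\{\kappa_\lambda-\frac1{M(\lambda)}\Big\}\,\mathbb E\sum_jp_jz_j^2.$$

The factor in braces vanishes at $\lambda=0$ and is non-positive for $\lambda\le\lambda_c$. This proves (a).

The same factor is at most $\chi^2$, with equality at $\lambda=1$. Since $\mathbb E\max_jz_j^2=(2+o(1))\log N$, the upper bounds in (b) follow. The matching lower bounds follow from Theorem 2.2 with $D=N$, $\beta=\beta_\lambda$ and $c_*=1/M(2\lambda)$.

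**The second step: a small criterion forces a large error.** Let $\eta_*=\max_j|\eta_j|$, so that $\eta_*^2/(2\log N)\to1+\chi^2$ in probability. By (9) and (10),
$$J_\lambda:=2\mathcal C_\lambda+\eta_*^2=\sum_jp_j(b_j-\eta_j)^2+\sum_jp_j(\eta_*^2-\eta_j^2)+\{2M(1+\lambda)-1\}V+\frac{2M(1+\lambda)}{M(\lambda)}.\tag{11}$$
All four terms are non-negative, and the coefficient of $V$ is at least one. Use $b_j^2\ge\eta_j^2+2\eta_j(b_j-\eta_j)$ in (9), and apply the Cauchy–Schwarz inequality. This gives, simultaneously for all $\lambda$,
$$2\mathcal E_\lambda\ge\eta_*^2-J_\lambda-2\eta_*\sqrt{J_\lambda}.\tag{12}$$

We also need an upper bound on $J_\lambda$. Put
$$\omega_\lambda=1-\max_jp_j,\qquad d_\lambda=\max_j|b_j-\eta_j|.$$
The index maximising $p_j$ also maximises $|b_j|$, so it satisfies $|\eta_j|\ge\eta_*-2d_\lambda$. The second term of (11) is therefore at most $4d_\lambda\eta_*+\omega_\lambda\eta_*^2$. Also, $V\le2\omega_\lambda(\eta_*+d_\lambda)^2$. Hence
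$$J_\lambda\le d_\lambda^2+4d_\lambda\eta_*+C\omega_\lambda(\eta_*+d_\lambda)^2+C.\tag{13}$$

**The third step: different exponents freeze independently.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

**Lemma C.1.** *For distinct $\lambda_1,\dots,\lambda_K\in[1/2,1]$, the variables $\omega_{\lambda_k}$ converge jointly in law as $N\to\infty$. The limits are independent, and the $k$th has the law of*
$$1-\frac{\Gamma_1^{-\beta}}{\sum_i\Gamma_i^{-\beta}},\qquad\beta=\beta_{\lambda_k}.$$

*Proof.* Choose $y_N$ with $\mathbb P(|z_1|>y_N)=1/N$, and put $e_{jk}=\exp\{(z_j(\lambda_k)^2-y_N^2)/2\}$. Then $p_j(\lambda_k)\propto e_{jk}^{\beta_{\lambda_k}}$.

For standard normal $z$, Mills' ratio shows that $e^{z^2/2}$ has a regularly varying tail of index $-1$. Together with Karamata's theorem, this gives, for $x>0$ and $\beta>1$,
$$N\,\mathbb P(e_{1k}>x)\to\frac1x,\qquad N\,\mathbb E[e_{1k}^\beta;\,e_{1k}\le x]\to\frac{x^{\beta-1}}{\beta-1}.\tag{14}$$

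For $k\ne l$, the correlation of $z_1(\lambda_k)$ and $z_1(\lambda_l)$ is
$$\varrho=\frac{M(\lambda_k+\lambda_l)}{\sqrt{M(2\lambda_k)M(2\lambda_l)}}\in(0,1),$$
because $r$ is not constant. If both variables exceed $y$ in absolute value, then their sum or their difference exceeds $2y$ in absolute value. This has probability at most $4e^{-y^2/(1+\varrho)}$. Since $y_N^2\sim2\log N$,
$$N\,\mathbb P(e_{1k}>x,\ e_{1l}>x)\to0.$$

Thus $N$ times the law of $(e_{11},\dots,e_{1K})$ converges vaguely on $[0,\infty]^K\setminus\{0\}$ to the measure with density $x^{-2}$ on each coordinate axis. For $N$ independent copies, such convergence implies that the point process converges to the Poisson process with that intensity [22, Proposition 3.21].

The axes are disjoint, so the $K$ coordinate processes converge to independent copies of $\{1/\Gamma_i\}$. The second limit in (14) shows that points below $x$ contribute negligibly to $\sum_je_{jk}^{\beta_{\lambda_k}}$ as $x\downarrow0$. The sums and the maxima therefore converge jointly. ∎

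Let $\underline\beta=\min_{\lambda\in[1/2,1]}\beta_\lambda>1$. Each limit in the lemma is at most
$$\sum_{i\ge2}(\Gamma_1/\Gamma_i)^{\underline\beta}\le\Gamma_1^{\underline\beta}\sum_{i\ge2}(\Gamma_i-\Gamma_1)^{-\underline\beta}.$$
The last sum is finite and independent of $\Gamma_1$. Hence, for every $\gamma>0$, each limit is below $\gamma$ with probability at least some $c_\gamma>0$ that does not depend on the exponent.

The variables $b_j-\eta_j$ are centred Gaussian with variance
$$\tau_\lambda^2=P\big[(r^\lambda/M(\lambda)-r)^2\big],$$
which tends to zero as $\lambda\to1$. For fixed $\lambda$, we have $d_\lambda\le\tau_\lambda\sqrt{2\log N}$ with probability tending to one.

Given $\delta>0$, inequality (13) thus provides $\lambda_0\in[1/2,1)$ and $\gamma>0$ such that
$$\mathbb P(\omega_\lambda<\gamma,\ J_\lambda>\delta\log N)\to0\qquad\text{for each }\lambda\in[\lambda_0,1].$$
Applying Lemma C.1 to $K$ points of this interval gives
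$$\limsup_{N\to\infty}\mathbb P\Big(\min_\lambda J_\lambda>\delta\log N\Big)\le(1-c_\gamma)^K.$$
Since $K$ is arbitrary, $\min_\lambda J_\lambda=o_P(\log N)$. By (12),
$$\min_{\lambda\in\operatorname{argmin}\mathcal C}\mathcal E_\lambda\ge(1+\chi^2-o_P(1))\log N.\tag{15}$$

**The fourth step: proof of (c) and (d).** The Borell–TIS inequality states that a continuous centred Gaussian process $b$ on a compact interval, with maximal variance $\kappa$, satisfies
$$\mathbb P\big(\sup|b|>\mathbb E\sup|b|+x\big)\le e^{-x^2/(2\kappa)}.$$
By (9), $2\mathcal E_\lambda\le\max_jb_j^2$. A union bound over $j$ therefore gives, for each $\bar\lambda\in[0,1]$,
$$\max_{\lambda\le\bar\lambda}\mathcal E_\lambda\le(\kappa_{\bar\lambda}+o(1))\log N,\tag{16}$$
both with probability tending to one and in expectation.

Use (15), together with (16) at $\bar\lambda=1$ and $\bar\lambda=1-\delta$, where we may assume $\delta<1$. Since $\kappa_{1-\delta}<\kappa_1=1+\chi^2$, with probability tending to one every minimiser of $\mathcal C$ satisfies the inequalities in (c).

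Now fix $N$. By Lemma B.1, $(\hat\lambda_n,\mathcal E_n,\mathcal C_n)$ is tight in $[0,1]\times C[0,1]^2$. In every subsequential limit, the first component minimises the third. The event in (c) is open, so the portmanteau theorem proves the probability statement. Uniform integrability, (15), and the expectation form of (16) give the statement about means.

For (d), note that $d_1=0$. At $\lambda=1$, the constant in (13) and the limiting law of $\omega_1$ can be expressed through $M(2)=1+\chi^2$ alone. Hence, for large $N$, the event $J_1\le\eta_*^2/16$ has probability at least a positive constant depending only on $\chi^2$.

On this event, every minimiser over the grid has $J_\lambda\le J_1$, so (12) gives $2\mathcal E_\lambda\ge7\eta_*^2/16$. Since $\eta_*^2/(2\log N)\to1+\chi^2$ in probability, the same passage to finite $n$ proves (d). ∎

## D Proofs of Proposition 3.2 and Theorem 3.3

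**Proof of Proposition 3.2.** The likelihood ratio of $f_0+q/\sqrt n$ to $f_0$ is
$$L_n(q)=\exp\{W_n(q)-\tfrac12P_n[q^2]\}.$$
It is bounded in every $L^p$. Finitely many such ratios converge, jointly with the processes of Lemma B.1, to $L(q)=\exp\{W(q)-P[q^2]/2\}$.

Under the alternative, the test residual $\tilde Y_i-f_0(X_i)$ has mean $q(X_i)/\sqrt n$. By (3), $nG_n(v)$ then equals $\mathcal E_n(v)-P_n[rqm_n]$, up to a term free of $v$ and a remainder tending to zero in $L^2$.

The integration by parts in (5), with the additional factor $L(q)$, gives
$$\mathbb E\big[L(q)\langle W(rg)\rangle\big]=\mathbb E\big[L(q)\{P[rv\sigma^2]+P[rqm]\}\big].$$
By (1), $T_n^*$ therefore has the unbiasedness property assumed of $T_n$. Hence
$$\mathbb E[L_n(q)(T_n-T_n^*)]\to0\qquad\text{for every bounded }q.\tag{17}$$

The variables $L(q)$ span a dense subspace of the square-integrable functions of $W$ [21, Chapter 2]. Approximate the limit of $T_n^*$ within $\delta$ in $L^2$ by a finite linear combination of them. By joint convergence and the moment bounds, the same combination of the $L_n(q)$ approximates $T_n^*$ within $\delta+o(1)$.

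Thus (17) implies $\mathbb E[T_n^*(T_n-T_n^*)]\to0$. Taking $q=0$ gives $\mathbb E[T_n-T_n^*]\to0$, and the variance identity follows. ∎

**Proof of Theorem 3.3.** The claims for $c\ge1$ follow from Theorem 2.1. For $c>1$, use $\lambda=0$. For $c=1$, use $r/v_\lambda\le r_+$ and bound the maximum by the sum.

Let $c<1$. By Lemma B.1 and $\mathcal E(v_\lambda)\le r_+\langle a^2\rangle_\lambda/2$, it suffices to bound $\mathbb E\sup_\lambda\langle a^2\rangle_\lambda$. Put
$$s=c(1-c)r_-/r_+,\qquad L=\log(r_+/r_-).$$
Then $v_\lambda(1-v_\lambda)\ge s$ and $|\partial_\lambda v_\lambda|\le L$. Writing $H_\lambda=H_{v_\lambda}(g)$, we have
$$\mathbb E\,e^{H_\lambda}=\exp\{-\tfrac12P[v_\lambda(1-v_\lambda)g^2]\}\le e^{-sa^2/2}.$$

Under the law tilted by $e^{H_\lambda}$, the variable $\partial_\lambda H_\lambda$ is Gaussian. Its mean is $P[(\partial_\lambda v_\lambda)(v_\lambda-1/2)g^2]$, and its variance is at most $L^2a^2$. Therefore
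$$\mathbb E\sup_\lambda e^{H_\lambda}\le\mathbb E\,e^{H_0}+\int_0^1\mathbb E\big[|\partial_\lambda H_\lambda|e^{H_\lambda}\big]d\lambda\le(1+La+La^2)e^{-sa^2/2}\le Ce^{-3sa^2/8}.$$

Jensen's inequality gives
$$\frac s8\langle a^2\rangle_\lambda\le\log\int e^{H_\lambda+sa^2/8}d\Pi-\log\mathcal Z_{v_\lambda}.\tag{18}$$
Since $\int e^{-ta^2}d\Pi=\Gamma(\Lambda+1)t^{-\Lambda}$, the expected supremum of the first term is at most
$$\log C+\log\Gamma(\Lambda+1)+\Lambda\log(4/s).$$

For the second term, let $\bar g$ be the mean of $g$ under the probability measure $e^{-a^2}\Pi/\Gamma(\Lambda+1)$. Then $P[\bar g^2]\le\Lambda$. Since $H_\lambda\ge W(v_\lambda g)-a^2$, Jensen's inequality gives
$$\log\mathcal Z_{v_\lambda}\ge\log\Gamma(\Lambda+1)+W(v_\lambda\bar g).$$
Integrating the derivative in $\lambda$ shows that $\mathbb E\sup_\lambda|W(v_\lambda\bar g)|\le(1+L)\sqrt\Lambda$.

The two gamma terms cancel in (18), leaving $\mathbb E\sup_\lambda\langle a^2\rangle_\lambda\le C(1+\Lambda)$. ∎
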